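\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\CI}{\mathrm{CI}}

\title{Chatterjee's \(\xi\) in both directions: a sharp logarithmic bound\\ for Blomqvist's \(\beta\) and exact asymptotic worst-case power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large Blomqvist's \(\beta\) and the uniform distance of a bivariate copula \(C\) from independence can be when Chatterjee's rank correlation is bounded in both directions.
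Suppose that \(\xi(C)\le x\) and \(\xi(C^\top)\le y\), where \(x\le y\), and let \(\lambda=x/y^3\).
For \(\lambda\le4\), the known cubic bound is optimal.
For \(\lambda>4\), we show that the largest value of \(\beta^2\) is \(\sqrt{xy}\,(\log\lambda+2\log\log\lambda+O(1))/(3\pi)\), uniformly in \(x\) and \(y\).
The left boundary of the \(\xi\)--\(\beta\) region of exchangeable copulas therefore behaves like \(3\pi\beta^2/(4\log(1/|\beta|))\) as \(\beta\to0\).
We do not obtain this boundary in closed form.
For copulas that are stochastically increasing in both directions, we find the exact region \(\beta^2/2\le\xi\le\beta(2-\beta)\) and all extremal copulas.
These results yield the exact asymptotic worst-case power of Chatterjee's independence test and of its symmetrizations, over all distributions with continuous margins at a given uniform distance from independence.
No smoothness is assumed.
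The critical distance is \(n^{-1/6}\) for the original test and \(n^{-1/4}(\log n)^{1/2}\) after symmetrization.
\end{abstract}

\section{Introduction}\label{sec:intro}

A coefficient that vanishes only under independence raises a quantitative question: how far from independence can a distribution be when the coefficient is small?
For Chatterjee's rank correlation \(\xi\) \cite{chatterjee,dss}, this question has been approached through exact regions, which list the values that \(\xi\) and a second coefficient can take together, see \cite{ansari,rockel-footrule}.
It also matters for testing.
The test based on \(\xi\) is consistent against every fixed alternative, and the answer decides what it is guaranteed to detect with \(n\) observations.

Orenday Lares and Rockel \cite{olr} determined the region of \(\xi\) and Blomqvist's \(\beta\).
Their sharp inequality \(|\beta|^3\le2\xi\) is attained only by tent copulas, which are far from symmetric: \(\xi\) equals \(|\beta|^3/2\) in one direction and \(|\beta|/2\) in the other.
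They left open the regions for exchangeable copulas and for copulas that are stochastically increasing in both directions, two classes that contain many of the standard parametric models.
Both problems couple the two directions of \(\xi\).
This paper shows that the coupling replaces the cubic law by a quadratic law with a logarithmic correction, and it derives the consequences for the power of Chatterjee's test.

We first fix notation.
Let \(\CC\) be the class of bivariate copulas, \(\Pi(u,v)=uv\), and \(C^\top(u,v)=C(v,u)\).
Put
\[
\xi(C)=6\int_0^1\!\!\int_0^1(\partial_1C)^2\de u\de v-2,\qquad
\beta(C)=4C(\tfrac12,\tfrac12)-1,\qquad
\kappa(C)=4\|C-\Pi\|_\infty .
\]
The last quantity is the normalized Kolmogorov distance from independence \cite{schweizer}, and \(|\beta|\le\kappa\le1\).
For \(\AAA\subseteq\CC\), let \(\RR^{\AAA}_{\xi,\beta}=\{(\xi(C),\beta(C)):C\in\AAA\}\).
Our first result concerns the symmetric function
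\[
B(x,y)\coloneqq\sup\bigl\{|\beta(C)|:C\in\CC,\ \xi(C)\le x,\ \xi(C^\top)\le y\bigr\}.
\]

\begin{theorem}[Two-directional bound]\label{thm:main}
Let \(0<x\le y\le1\) and \(\lambda\coloneqq x/y^3\).
If \(\lambda\le4\), then \(B(x,y)=\min\{1,(2x)^{1/3}\}\).
If \(\lambda>4\), then
\begin{equation}\label{eq:main}
B(x,y)^2=\frac{\sqrt{xy}}{3\pi}\bigl(\log\lambda+2\log\log\lambda+O(1)\bigr),
\end{equation}
where the term \(O(1)\) is bounded by an absolute constant.
Both statements remain true when \(|\beta|\) is replaced by \(\kappa\) in the definition of \(B\).
\end{theorem}

The case \(\lambda\le4\) follows from the argument of \cite{olr}, and the new statement is~\eqref{eq:main}.
Its upper bound comes from an inequality with explicit constants, Proposition~\ref{prop:log}.
For example, an exchangeable copula with \(\xi\le0.01\) has \(\kappa<0.2\), whereas a tent copula with \(\xi=0.01\) has \(\beta>0.27\).

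The proof starts from the fact that \(\xi(C)+\xi(C^\top)\) is a multiple of the Dirichlet energy of \(C-\Pi\), see \cite{siburg-stoimenov}.
In the plane, this energy controls point values only up to a logarithm, as in the Brezis--Gallouet inequality \cite{brezis} and its sharp form for H\"older functions \cite{imm}.
Combined with the Lipschitz property of copulas, the latter gives twice the correct leading term in~\eqref{eq:main} for \(x=y\).
We use instead that rectangles have nonnegative mass.
This bounds the value of \(C-\Pi\) at a point by a signed average over three segments of length of order \(r\), with an error of order \(r^2\) rather than \(r\).
The logarithmic energy of that signed average gives the sharp constant.

Let \(\CC_{\EX}\) be the class of exchangeable copulas, \(C=C^\top\), and write \(\RR^{\EX}_{\xi,\beta}\) for its region.

\begin{theorem}[Exchangeable copulas]\label{thm:ex}
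For every \(b\in[-1,1]\), exactly one copula minimizes \(\frac12(\xi(C)+\xi(C^\top))\) subject to \(\beta(C)=b\), and it is exchangeable.
The minimum \(m(b)\) is even in \(b\), we have \(\RR^{\EX}_{\xi,\beta}=\{(x,b):|b|\le1,\ m(b)\le x\le1\}\), and
\begin{equation}\label{eq:ex}
m(b)=\frac{3\pi}{4}\,\frac{b^2}{\log(1/b)+\log\log(1/b)+O(1)}\qquad\text{as }b\downarrow0 .
\end{equation}
\end{theorem}

This settles the first problem of \cite{olr} asymptotically at independence.
We do not have a closed form for \(m(b)\) at a fixed \(b\in(0,1)\).
The second problem has a complete answer.
Let \(\CC_{\CI}\) be the class of \emph{conditionally increasing} copulas, for which both \(C\) and \(C^\top\) are stochastically increasing.

\begin{theorem}[Exact region for conditionally increasing copulas]\label{thm:ci}
We have
\[
\RR^{\CI}_{\xi,\beta}=\bigl\{(x,b)\in[0,1]^2:\ b^2/2\le x\le b(2-b)\bigr\},
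\]
and \(\CC_{\CI}\cap\CC_{\EX}\) has the same region.
Within \(\CC_{\CI}\), the left boundary is attained only by the checkerboard copulas \(P_b\), and the right boundary only by the ordinal sums \(O_b\), both defined in Section~\ref{sec:ci}.
\end{theorem}

For totally positive densities, the lower bound is a case of the checkerboard inequality in \cite[Thm.~4.2]{rockel-approx}.
The upper bound is the main part.
It follows from a sharp inequality between \(\beta\) and Spearman's footrule, Proposition~\ref{prop:footrule}.

We turn to testing.
Consider \(n\) independent observations of a pair with continuous margins and copula \(C\).
Order them by their first coordinates, and let \(r_1,\dots,r_n\) be the ranks of the second coordinates.
Chatterjee's statistic is
\[
\xi_n=1-\frac{3A_n}{n^2-1},\qquad A_n=\sum_{i=1}^{n-1}|r_{i+1}-r_i|,
\]
and \(\xi_n^\top\) is the same statistic with the coordinates interchanged.
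Under independence,
\begin{equation}\label{eq:null}
\sqrt n\,(\xi_n,\xi_n^\top)\xrightarrow{d}N(0,\sigma^2I_2),\qquad\sigma^2=\tfrac25,
\end{equation}
see \cite[Thm.~2.1]{chatterjee} and \cite[Thm.~1]{zhang}.
Fix \(\alpha\in(0,1)\), let \(\Phi\) be the standard normal distribution function, and define \(c_\alpha\) and \(c'_\alpha\) by \(\Phi(c_\alpha)=\Phi(c'_\alpha)^2=1-\alpha\).
The \emph{directed test}, the \emph{maximum test}, and the \emph{sum test} reject independence if
\[
\sqrt n\,\xi_n>\sigma c_\alpha,\qquad
\sqrt n\max\{\xi_n,\xi_n^\top\}>\sigma c'_\alpha,\qquad
\sqrt n\,(\xi_n+\xi_n^\top)>\sqrt2\,\sigma c_\alpha,
\]
respectively.
Let \(p_n^{\mathrm{dir}}(\AAA,\varepsilon)\) be the infimum of the power of the directed test over all \(C\in\AAA\) with \(\kappa(C)\ge\varepsilon\), and define \(p_n^{\max}\) and \(p_n^{\mathrm{sum}}\) in the same way.

\begin{theorem}[Exact asymptotic worst-case power]\label{thm:power}
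Let \(t>0\) and \(\varepsilon_n\coloneqq t\,n^{-1/4}(\log n)^{1/2}\).
As \(n\to\infty\), the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The directed test satisfies
\begin{align*}
p_n^{\mathrm{dir}}(\CC,t\,n^{-1/6})&\to\Phi\bigl(t^3/(2\sigma)-c_\alpha\bigr),\\
p_n^{\mathrm{dir}}(\CC_{\EX},\varepsilon_n)&\to\Phi\bigl(3\pi t^2/\sigma-c_\alpha\bigr),\\
p_n^{\mathrm{dir}}(\CC_{\CI},t\,n^{-1/4})&\to\Phi\bigl(t^2/(2\sigma)-c_\alpha\bigr).
\end{align*}
\item Over all copulas, the symmetrized tests satisfy
\[
p_n^{\max}(\CC,\varepsilon_n)\to1-\Phi\bigl(c'_\alpha-3\pi t^2/\sigma\bigr)^2,\qquad
p_n^{\mathrm{sum}}(\CC,\varepsilon_n)\to\Phi\bigl(3\sqrt2\,\pi t^2/\sigma-c_\alpha\bigr).
\]
\item Consider a test of asymptotic level at most \(\alpha\) that rejects when \(\sqrt n(\xi_n,\xi_n^\top)\) lies in a fixed Borel set with Lebesgue-null boundary.
The upper limit of its worst-case power over \(\{C\in\CC:\kappa(C)\ge\varepsilon_n\}\) is at most the limit for the sum test.
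\end{enumerate}
All statements remain true when \(\kappa\) is replaced by \(|\beta|\).
\end{theorem}

To detect every alternative at distance \(\varepsilon\) with a prescribed power in \((\alpha,1)\), the directed test thus needs a sample size of order \(\varepsilon^{-6}\).
Computing the statistic in both directions reduces this to \(\varepsilon^{-4}\log^2(1/\varepsilon)\), although the alternatives need not be symmetric.
Both orders exceed the order \(\varepsilon^{-2}\) of the Kolmogorov-type test based on the empirical distribution function.

Shi, Drton, and Han \cite{shi} showed that the directed test has trivial power against regular contiguous alternatives.
Auddy, Deb, and Nandy \cite{auddy} found its limiting power in terms of \(\sqrt n\,\xi\) under a H\"older-type condition on the conditional distributions, which gives the threshold \(n^{-1/4}\) in several parametric models.
Modified statistics with better local power were proposed in \cite{lin,azadkia}.
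Without regularity conditions, separation from independence in terms of \(\xi\) itself gives no power guarantee \cite{buecher}.
Theorem~\ref{thm:power} gives the exact guarantee for separation in terms of \(\kappa\).

Section~\ref{sec:prelim} contains the preliminaries, and Section~\ref{sec:logcop} constructs the copulas that show sharpness in~\eqref{eq:main}.
Theorems~\ref{thm:main} and~\ref{thm:ex} are proved in Section~\ref{sec:ex}, Theorem~\ref{thm:ci} in Section~\ref{sec:ci}, and Theorem~\ref{thm:power} in Section~\ref{sec:power}.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We refer to \cite{nelsen} for basic facts on copulas, and we write \(M(u,v)=\min\{u,v\}\) and \(\ell(u)=\min\{u,1-u\}\).

\emph{Deviation from independence.}
For \(C\in\CC\), let \(f=f_C\) equal \(C-\Pi\) on \([0,1]^2\) and zero on the rest of \(\R^2\).
Then \(|\partial_1f|,|\partial_2f|\le1\) a.e., and since \(\int_0^1\partial_1f(u,v)\de u=0\),
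\begin{equation}\label{eq:energy}
\xi(C)=6\|\partial_1f\|_2^2,\qquad\xi(C^\top)=6\|\partial_2f\|_2^2,
\end{equation}
where the norms are those of \(L^2(\R^2)\).
On the whole plane, \(f\) is the difference of the distribution functions of the measures associated with \(C\) and \(\Pi\).
Hence
\begin{equation}\label{eq:rect}
f(u',v')-f(u,v')-f(u',v)+f(u,v)\ge-(u'-u)(v'-v)
\end{equation}
for all real \(u\le u'\) and \(v\le v'\).
Conversely, if a continuous function \(f\) vanishes outside \((0,1)^2\) and satisfies~\eqref{eq:rect}, then \(\Pi+f\) is a copula.

\emph{Dependence concepts.}
A copula is stochastically increasing if it is concave in its first argument.
Thus \(C\in\CC_{\CI}\) if and only if \(f_C\) is concave in each variable on \([0,1]^2\).
In that case \(f_C\ge0\), so \(\beta(C)\ge0\).
The classes \(\CC_{\CI}\) and \(\CC_{\EX}\) are convex.

\emph{Known constructions.}
We use three facts from \cite{olr}.
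First, if a convex class contains two copulas with \(\beta=b\), then their mixtures attain every intermediate value of \(\xi\) at \(\beta=b\) \cite[Lemma~2.1]{olr}.
We call this \emph{interpolation}.
Second, for every \(b\in[-1,1]\) there is an exchangeable copula \(D_b\) with \(\beta(D_b)=b\) and \(\xi(D_b)=1\) \cite[Prop.~4.2]{olr}.
Third, for \(b\in[0,1]\), the tent copula
\[
L_b(u,v)=uv+\ell(u)\bigl(\tfrac b2-|v-\tfrac12|\bigr)_+
\]
has \(\beta(L_b)=b\) and \(\xi(L_b)=b^3/2\) \cite[Prop.~3.1]{olr}.
By~\eqref{eq:energy}, \(\xi(L_b^\top)=b/2\).

The first part of the next lemma is the argument of \cite{olr} applied at an arbitrary point, compare \cite[Sec.~5]{siburg}.

\begin{lemma}[One-directional bounds]\label{lem:one}
Every \(C\in\CC\) satisfies \(\kappa(C)^3\le2\xi(C)\).
Every \(C\in\CC_{\CI}\) satisfies \(\kappa(C)^2\le2\xi(C)\), and \(\beta(C)^2=2\xi(C)\) holds if and only if \(f_C(u,v)=\beta(C)\ell(u)\ell(v)\) on \([0,1]^2\).
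\end{lemma}

\begin{proof}
Let \((u_0,v_0)\in(0,1)^2\), \(k\coloneqq|f(u_0,v_0)|\), and \(\gamma\coloneqq u_0(1-u_0)\le\frac14\).
The Cauchy--Schwarz inequality on \([0,u_0]\) and on \([u_0,1]\) gives
\begin{equation}\label{eq:cs}
\xi(C)\ge\frac6\gamma\int_0^1f(u_0,v)^2\de v .
\end{equation}
The function \(f(u_0,\cdot)\) vanishes at \(0\) and \(1\), and its slopes lie in \([-u_0,1-u_0]\).
Its absolute value therefore dominates a triangular function of height \(k\) and base \(k/\gamma\).
Hence \(\xi(C)\ge2k^3/\gamma^2\ge(4k)^3/2\).

If \(C\in\CC_{\CI}\), then \(f(u_0,\cdot)\) dominates the triangular function with base \([0,1]\) and value \(k\) at \(v_0\), so \(\xi(C)\ge2k^2/\gamma\ge(4k)^2/2\).
For \(u_0=v_0=\frac12\), equality holds exactly when \(f(\frac12,\cdot)\) is this triangular function and every \(f(\cdot,v)\) is affine on both halves of \([0,1]\).
\end{proof}

\section{Logarithmic copulas}\label{sec:logcop}

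Truncated logarithms have a large maximum relative to their Dirichlet energy, and they are the classical test functions for borderline Sobolev inequalities \cite{moser}.
We smooth the singularity just enough to meet~\eqref{eq:rect}.
Let \(h(t)\coloneqq t-1-\log t\) for \(0<t\le1\) and \(h(t)\coloneqq0\) for \(t>1\).
For \(s\in(0,1)\) and \(a\in(0,1]\), define the \emph{logarithmic copula}
\[
N_{s,a}(u,v)\coloneqq uv+\frac{sa}2\,h\Bigl(s+(2u-1)^2+\frac{(2v-1)^2}{a^2}\Bigr).
\]

\begin{proposition}[Logarithmic copulas]\label{prop:N}
The function \(N_{s,a}\) is a copula whose density takes values in \([0,2]\), and
\[
\beta(N_{s,a})=2sa\,h(s),\qquad
\xi(N_{s,a}^\top)\le3\pi s^2a\,h(s),\qquad
\xi(N_{s,a})=a^2\,\xi(N_{s,a}^\top).
\]
\end{proposition}

\begin{proof}
Write \(p=2u-1\), \(q=(2v-1)/a\), \(t=s+p^2+q^2\), and \(f=N_{s,a}-\Pi\).
The function \(f\) has a Lipschitz gradient.
It vanishes outside the ellipse \(\{t<1\}\), which lies in \((0,1)^2\).
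On the ellipse, \(\partial_1\partial_2f=8spq/t^2\), and \(8s|pq|\le4s(t-s)\le t^2\).
This proves the first claim, and the value of \(\beta\) is read off at \(p=q=0\).

We have \(\partial_1f=2sap\,h'(t)\), \(\partial_2f=2sq\,h'(t)\), and \(\mathrm du\de v=\frac a4\de p\de q\).
By~\eqref{eq:energy} and polar coordinates in \((p,q)\),
\[
a^{-2}\xi(N_{s,a})=\xi(N_{s,a}^\top)=3\pi s^2a\int_s^1\frac{(t-s)(1-t)^2}{t^2}\de t .
\]
The integrand is at most \((1-t)/t=-h'(t)\), so the integral is at most \(h(s)\).
\end{proof}

\section{The region for exchangeable copulas}\label{sec:ex}

The central step of this section is Proposition~\ref{prop:log}, which holds for all copulas.
Together with Proposition~\ref{prop:N} it gives Theorem~\ref{thm:main}, and the case \(x=y\) then gives Theorem~\ref{thm:ex}.

We identify \(\R^2\) with \(\mathbb C\).
The logarithmic energy of a finite signed measure \(\nu\) is
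\[
I(\nu)\coloneqq-\iint\log|z-z'|\de\nu(z)\de\nu(z'),
\]
provided that the integral converges absolutely.
The following estimate is classical.
We include the proof because we need it for a measure with unbounded support.

\begin{lemma}[Energy estimate]\label{lem:energy}
If \(\nu\) has total mass zero and \(I(\nu)\) converges absolutely, then every compactly supported Lipschitz function \(F\) satisfies
\[
\Bigl(\int F\de\nu\Bigr)^2\le\frac{I(\nu)}{2\pi}\,\|\nabla F\|_2^2 .
\]
\end{lemma}

\begin{proof}
We have \(-2\log|z|=\int_0^\infty(e^{-\tau|z|^2}-e^{-\tau})\tau^{-1}\de\tau\), where the integrand has constant sign in \(\tau\).
Fubini's theorem therefore applies, and the term \(e^{-\tau}\) drops out because \(\nu\) has mass zero.
Inserting \(e^{-\tau|z|^2}=(4\pi\tau)^{-1}\int e^{-|k|^2/(4\tau)}e^{ik\cdot z}\de k\) and integrating in \(\tau\) gives \(I(\nu)=(2\pi)^{-1}\int|\hat\nu(k)|^2|k|^{-2}\de k\).
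For smooth \(F\), the claim follows from Parseval's identity and the Cauchy--Schwarz inequality.
The general case follows by mollification.
\end{proof}

Let \(T\) be uniform on \([-1,1]\).
For \(r>0\), define a signed measure \(\nu_r\) of total mass one by
\[
\int F\de\nu_r\coloneqq\E\bigl[F(rT)+F(-irT)-F((1-i)rT)\bigr].
\]

\begin{lemma}[Energy of three segments]\label{lem:segments}
We have \(I(\nu_r)\le\log(6/r)\).
\end{lemma}

\begin{proof}
By scaling, \(I(\nu_r)=I(\nu_1)-\log r\).
Let \(T'\) be an independent copy of \(T\).
Since \(\E\log|T-T'|=\log2-\frac32\), expanding the energy gives
\[
-I(\nu_1)=3\bigl(\log2-\tfrac32\bigr)+\tfrac12\log2+\E\log(T^2+T'^2)-2\,\E\log\bigl((T-T')^2+T'^2\bigr).
\]
The vector \((T,T')\) is the product of \(\varrho=\max\{|T|,|T'|\}\), for which \(\E\log\varrho^2=-1\), and a uniform point on the boundary of \([-1,1]^2\).
With \(J(s)\coloneqq\int_0^s\log(1+t^2)\de t=s\log(1+s^2)-2s+2\arctan s\), this yields
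\begin{align*}
\E\log(T^2+T'^2)&=-1+J(1)=\log2-3+\tfrac\pi2,\\
2\,\E\log\bigl((T-T')^2+T'^2\bigr)&=-2+\tfrac12J(2)+\tfrac14\bigl(J(1)+J(3)\bigr)-\log2\\
&=-6+\tfrac74\log5+\tfrac12\arctan2+\tfrac\pi2,
\end{align*}
where we used \(\arctan2+\arctan3=3\pi/4\).
Hence
\[
I(\nu_1)=\tfrac32+\tfrac74\log5+\tfrac12\arctan2-\tfrac92\log2<1.76<\log6.\qedhere
\]
\end{proof}

\begin{proposition}[Logarithmic inequality]\label{prop:log}
Let \(C\in\CC\) satisfy \(\xi(C)\le x\) and \(\xi(C^\top)\le y\), where \(x,y>0\).
Then, for every \(p\in(0,\frac12]\),
\begin{equation}\label{eq:log}
\kappa(C)\le\Bigl(\frac{8\sqrt{xy}}{3\pi}\log\frac6p\Bigr)^{1/2}+\frac43\,p^2\sqrt{\frac xy}.
\end{equation}
\end{proposition}

\begin{proof}
Put \(w\coloneqq(x/y)^{1/4}\) and \(F(u,v)\coloneqq f_C(u/w,wv)\).
The change of variables preserves area, so \(F\) satisfies~\eqref{eq:rect}.
It vanishes outside a vertical strip of width \(w\), and by~\eqref{eq:energy},
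\[
\|\nabla F\|_2^2\le\tfrac16(w^{-2}x+w^2y)=\tfrac13\sqrt{xy}.
\]
These properties are preserved by translations and by passing from \(F(z)\) to \(F(-z)\) or to \(-F(\bar z)\).
We may therefore assume that \(F(0)=\kappa(C)/4\) and that \(F\) vanishes on the line \(\operatorname{Re}z=w/2\).

For real \(t\), apply~\eqref{eq:rect} to the square with corners \(0\), \(t\), \(-it\), and \((1-i)t\).
The origin is its upper left or its lower right corner, so
\[
F(0)\le F(t)+F(-it)-F((1-i)t)+t^2 .
\]
Let \(r\coloneqq pw\), and let \(\omega\) be the law of \(\frac w2(1+iY)\), where \(Y\) is standard Cauchy.
Setting \(t=rT\) and using \(\int F\de\omega=0\), we obtain
\begin{equation}\label{eq:sweep}
F(0)\le\int F\de(\nu_r-\omega)+\frac{r^2}3 .
\end{equation}

It remains to estimate \(I(\nu_r-\omega)\).
This integral converges absolutely, since the measures have bounded densities on finitely many lines and finite logarithmic moments.
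The Poisson formula for the half-plane gives
\[
\int\log|z-z'|\de\omega(z')=\log|z-w|\qquad\text{for }\operatorname{Re}z\le w/2 .
\]
On the support of \(\omega\) we have \(|z-w|=|z|\), so two applications of this formula give \(I(\omega)=-\log w\).
The support of \(\nu_r\) lies in \(\{\operatorname{Re}z\le w/2\}\), and pairing \(T\) with \(-T\) shows that
\[
\int\log|z-w|\de\nu_r(z)=\log w+\frac12\,\E\log\frac{1-p^4T^4}{|1+2ip^2T^2|}\le\log w .
\]
By Lemma~\ref{lem:segments},
\[
I(\nu_r-\omega)\le\log(6/r)+2\log w-\log w=\log(6/p).
\]
Lemma~\ref{lem:energy} now turns~\eqref{eq:sweep} into~\eqref{eq:log}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since \(|\beta|\le\kappa\), it suffices to prove the upper bounds for \(\kappa\) and the lower bounds for \(\beta\).
Let \(\lambda\le4\) and \(b\coloneqq\min\{1,(2x)^{1/3}\}\).
Lemma~\ref{lem:one} gives \(\kappa\le b\).
The copula \(L_b\) attains this bound, and it is admissible because \(b^3/2\le x\) and \(b/2\le(x/4)^{1/3}\le y\).

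Let \(\lambda>4\) and \(\Lambda\coloneqq\log\lambda+2\log\log\lambda>0\).
We take \(p=\frac12e^{-\Lambda/8}\) in~\eqref{eq:log}.
As \(\sqrt{x/y}=(xy)^{1/4}\lambda^{1/4}\), every admissible copula satisfies
\[
\frac{\kappa(C)}{(xy)^{1/4}}\le\Bigl(\frac{\Lambda+8\log12}{3\pi}\Bigr)^{1/2}+\frac1{3\sqrt{\log\lambda}} .
\]
The square of the right-hand side is \(\Lambda/(3\pi)+O(1)\), uniformly in \(\lambda>4\).

The lower bound in~\eqref{eq:main} is trivial for bounded \(\lambda\).
For large \(\lambda\), let \(s\) be the smallest positive solution of \(3\pi s^2h(s)=\lambda^{-1/2}\), and let \(a\coloneqq\sqrt{x/y}\).
Proposition~\ref{prop:N} gives \(\xi(N_{s,a}^\top)\le a\lambda^{-1/2}=y\), \(\xi(N_{s,a})\le a^2y=x\), and
\[
\beta(N_{s,a})^2=\frac{\sqrt{xy}}{3\pi}\cdot4h(s).
\]
As \(\lambda\to\infty\), we have \(s\to0\) and \(h(s)=\log(1/s)+O(1)\).
Taking logarithms in the equation for \(s\) gives \(4h(s)=\log\lambda+2\log h(s)+O(1)\), and therefore \(4h(s)=\Lambda+O(1)\).
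\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
The copulas with \(\beta=b\) form a nonempty convex set that is compact in the uniform norm.
On this set, \(\frac12(\xi(C)+\xi(C^\top))=3\|\nabla f_C\|_2^2\) is lower semicontinuous and strictly convex.
It therefore has a unique minimizer, which is exchangeable because the problem is invariant under transposition.
Replacing \(f(u,v)\) by \(-f(u,1-v)\) shows that \(m\) is even.
Every exchangeable copula with \(\beta=b\) has \(\xi\ge m(b)\), and interpolation between the minimizer and \(D_b\) gives the stated region.

Let \(0<b<1\) and \(x\coloneqq m(b)\).
Then \(x>0\), and the copula \((1-b)\Pi+bL_1\) shows that \(x\le b^2/2\).
We claim that \(B(x,x)=b\).
The minimizer gives \(B(x,x)\ge b\).
If an admissible copula had \(|\beta|>b\), a mixture of it with \(\Pi\) would have \(|\beta|=b\) and both values of \(\xi\) below \(x\), contrary to the definition of \(m\).
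For small \(b\), Theorem~\ref{thm:main} with \(\lambda=x^{-2}\) thus gives
\[
b^2=\frac{2x}{3\pi}\bigl(L+\log L+O(1)\bigr),\qquad L\coloneqq\log\frac1x .
\]
Taking logarithms, we get \(L=2\log(1/b)+\log L+O(1)\).
Hence \(L+\log L=2\log(1/b)+2\log\log(1/b)+O(1)\), which proves~\eqref{eq:ex}.
\end{proof}

\section{The region for conditionally increasing copulas}\label{sec:ci}

\emph{The boundary copulas.}
For \(b\in[0,1]\), let \(P_b(u,v)\coloneqq uv+b\,\ell(u)\ell(v)\).
Let \(Q_b\coloneqq(\frac b2,1-\frac b2)^2\), and define
\[
O_b(u,v)\coloneqq
\begin{cases}
\frac b2+\dfrac{(u-\frac b2)(v-\frac b2)}{1-b},&(u,v)\in Q_b,\\[1ex]
M(u,v),&\text{otherwise}.
\end{cases}
\]
Thus \(P_b\) is a \(2\times2\) checkerboard copula, and \(O_b\) is an ordinal sum of \(M\), \(\Pi\), and \(M\).
Both are exchangeable and concave in each variable, and both have \(\beta=b\).
By~\eqref{eq:energy}, \(\xi(P_b)=b^2/2\).
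The identity \(1-\xi(C)=6\iint\partial_1C\,(1-\partial_1C)\de u\de v\) gives \(1-\xi(O_b)=(1-b)^2\).

\emph{The diagonal section.}
For \(C\in\CC_{\CI}\), \(x,y\in[-\frac12,\frac12]\), and \(r\in[0,\frac12]\), put
\[
S(x,y)\coloneqq\tfrac12+x-C(\tfrac12+x,\tfrac12+y),\qquad
d(r)\coloneqq\tfrac12\bigl(S(r,r)+S(-r,-r)\bigr).
\]
The function \(S\) is nonnegative and convex in each variable.
The next lemma applies convexity along a staircase of horizontal and vertical segments.
This device is known from the study of laminates and of traces of separately convex functions, see \cite{conti,kurka}.

\begin{lemma}[Staircase inequality]\label{lem:staircase}
For \(C\in\CC_{\CI}\) and \(0<r\le\frac12\),
\begin{equation}\label{eq:staircase}
\frac{1-\beta(C)}2-r\le d(r)+r\int_r^{1/2}\frac{d(s)}{s^2}\de s .
\end{equation}
\end{lemma}

\begin{proof}
For \(0<r<s\le\frac12\), convexity in the first and in the second variable gives
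\begin{align*}
S(-r,r)&\le\frac{s-r}{s+r}\,S(r,r)+\frac{2r}{s+r}\,S(-s,r),\\
S(-s,r)&\le\frac{s-r}{2s}\,S(-s,-s)+\frac{s+r}{2s}\,S(-s,s).
\end{align*}
The locally Lipschitz function \(g(r)\coloneqq S(-r,r)/r\) therefore satisfies
\[
g(r)-g(s)\le\frac{s-r}{s+r}\Bigl(\frac{S(r,r)}r+\frac{S(-s,-s)}s\Bigr).
\]
Letting \(s\downarrow r\) shows that \(-g'(r)\le d(r)/r^2\) a.e.
Since \(g(\frac12)=0\), we obtain \(S(-r,r)\le r\int_r^{1/2}d(s)s^{-2}\de s\).
The copula \(C^\top\) has the same function \(d\), and for it this inequality bounds \(S(r,-r)-2r\) by the same quantity.
Finally, midpoint convexity in each variable gives
\[
1-\beta(C)=4S(0,0)\le2d(r)+S(-r,r)+S(r,-r).
\]
Combining the three inequalities proves~\eqref{eq:staircase}.
\end{proof}

Spearman's footrule is \(\psi(C)\coloneqq6\int_0^1C(v,v)\de v-2\), so that \(1-\psi(C)=12\int_0^{1/2}d(r)\de r\).

\begin{proposition}[Sharp upper bound]\label{prop:footrule}
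If \(C\in\CC_{\CI}\) and \(b=\beta(C)\), then \(\psi(C)\le b(2-b)\), with equality if and only if \(C=O_b\).
\end{proposition}

\begin{proof}
Let \(q\coloneqq(1-b)/2\in[0,\frac12]\).
Integrating~\eqref{eq:staircase} over \(r\in(0,q)\) gives
\[
\frac{q^2}2\le\int_0^qd(s)\de s+\int_0^{1/2}\frac{\min\{s,q\}^2}{2s^2}\,d(s)\de s
\le\frac32\int_0^{1/2}d(s)\de s-\int_q^{1/2}d(s)\de s .
\]
After multiplication by \(8\), this reads
\[
(1-b)^2\le1-\psi(C)-8\int_q^{1/2}d(s)\de s,
\]
which proves the bound.

If equality holds, then \(C(v,v)=v\) for all \(v\notin(\frac b2,1-\frac b2)\).
This forces \(C=M=O_b\) outside \(Q_b\).
On \(Q_b\), the copula \(O_b\) is affine in each variable.
Hence \(C-O_b\) is concave in each variable there and vanishes on the boundary, so it is nonnegative.
It also vanishes at the center, since both copulas have \(\beta=b\).
By concavity, it vanishes on the horizontal segment through the center, and then on every vertical segment.
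Thus \(C=O_b\).
Conversely, direct integration gives \(1-\psi(O_b)=(1-b)^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
The lower bound and its equality case are contained in Lemma~\ref{lem:one}.
For the upper bound, we use the inequality \(\xi\le\psi\) for stochastically increasing copulas from \cite{rockel-footrule}, which has a short proof.
Fix \(v\in(0,1)\), and let \(k\) be a nonincreasing version of \(\partial_1C(\cdot,v)\).
Since \(0\le k\le1\) and \(\int_0^1k\de u=v\),
\[
C(v,v)-\int_0^1k^2\de u=\int_0^1\bigl(k(u)-k(v)\bigr)\bigl(\1_{[0,v]}(u)-k(u)\bigr)\de u\ge0 .
\]
Integration in \(v\) and Proposition~\ref{prop:footrule} give \(\xi(C)\le\psi(C)\le b(2-b)\) for \(b=\beta(C)\), with equality throughout only for \(C=O_b\).
Interpolation between \(P_b\) and \(O_b\) within \(\CC_{\CI}\cap\CC_{\EX}\) fills the region.
\end{proof}

\section{Worst-case power}\label{sec:power}

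The population inequalities do not apply to the tests directly, because \(\E\xi_n\) is not close to \(\xi(C)\) uniformly in \(C\).
Lemma~\ref{lem:mean} identifies the mean as a smoothed version of \(\xi\).
Lemma~\ref{lem:transfer} shows that the inequalities carry over to this smoothed version, and Lemma~\ref{lem:clt} supplies the normal limit that we need.

For \(w>0\), put
\[
\xi^{w}(C)\coloneqq6w^{-2}\|f_C(\cdot+w,\cdot)-f_C\|_2^2 .
\]
For \(n\ge5\), let \(W_n\) have the distribution \(\mathrm{Beta}(3,n-4)\), so that \(\E W_n=3/(n-1)\), and define
\[
\mu_n(C)\coloneqq\E\,\xi^{W_n}(C).
\]

\begin{lemma}[The mean]\label{lem:mean}
Uniformly in \(C\in\CC\), we have \(\E\xi_n=\mu_n(C)+O(1/n)\) and \(0\le\mu_n(C)\le\xi(C)\).
Uniformly in \(C\in\CC_{\CI}\), we have \(\mu_n(C)=\xi(C)+O(1/n)\).
\end{lemma}

\begin{proof}
We may assume that the observations \((U_i,V_i)\) have distribution function \(C\).
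Write \(\varphi\coloneqq\partial_1f_C\) and \(K(s)\coloneqq\frac{n-2}2(1-|s|)_+^{n-3}\).
The function \(K\) is a probability density with \(\int|s|K(s)\de s=1/(n-1)\).
Moreover, \(K(s)=\int_0^1(w-|s|)_+K''(w)\de w\), and \(w^2K''(w)\) is the density of \(W_n\).
Since \((w-|u-u'|)_+\) is the length of the set of \(t\) with \(u,u'\in[t,t+w]\), it follows that
\[
q_n(v)\coloneqq\iint K(u-u')\varphi(u,v)\varphi(u',v)\de u\de u'
=\E\int_\R\Bigl(\frac{f_C(t+W_n,v)-f_C(t,v)}{W_n}\Bigr)^2\de t .
\]
In particular, \(q_n\ge0\) and \(6\int_0^1q_n\de v=\mu_n(C)\).

Given \(U_1=u\) and \(U_2=u'\), the probability that \(v\) lies between \(V_1\) and \(V_2\) is
\[
e(u,u',v)=2v(1-v)+(1-2v)\bigl(\varphi(u,v)+\varphi(u',v)\bigr)-2\varphi(u,v)\varphi(u',v).
\]
The function \(u\mapsto\int_0^1K(u-u')\de u'\) differs from one by \(1/(n-1)\) in \(L^1(0,1)\), and \(\int_0^1\varphi(u,v)\de u=0\).
Therefore
\begin{equation}\label{eq:straddle}
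\int_0^1\!\!\int_0^1K(u-u')\,e(u,u',v)\de u\de u'=2v(1-v)-2q_n(v)+O(1/n).
\end{equation}

The number \(|r_{i+1}-r_i|-1\) counts the observations whose second coordinate lies strictly between those of two adjacent observations.
Hence \(\E A_n=n-1+n(n-1)(n-2)\,\mathbb P(\mathcal E)\), where \(\mathcal E\) is the event that \(U_1<U_2\), no \(U_k\) lies in \((U_1,U_2)\), and \(V_3\) lies between \(V_1\) and \(V_2\).
Given the first two observations, with \(s=U_2-U_1>0\), its probability is \((1-s)^{n-3}(|V_1-V_2|-\vartheta)\) for some \(\vartheta\in[0,s]\).
The term \(\vartheta\) contributes \(O(n)\) to \(\E A_n\).
Integrating~\eqref{eq:straddle} in \(v\) thus gives
\[
\E A_n=\tfrac13n(n-1)\bigl(1-\mu_n(C)\bigr)+O(n),
\]
which proves the first claim.

Finally, \(\xi^w(C)=6\|\varphi_w\|_2^2\), where \(\varphi_w(u,v)\) is the average of \(\varphi(\cdot,v)\) over \([u,u+w]\).
Hence \(\xi^w(C)\le\xi(C)\).
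If \(C\in\CC_{\CI}\), then \(\varphi(\cdot,v)\) has total variation at most \(2\) on \(\R\).
This gives \(\|\varphi-\varphi_w\|_1\le w\) and \(\xi(C)-\xi^w(C)\le12w\), and the last claim follows.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:transfer}
There is a sequence \(\eta_n=O(n^{-1/2})\) such that, for all large \(n\) and every \(C\in\CC\), some \(\widetilde C\in\CC\) satisfies
\[
\xi(\widetilde C)\le(1+\eta_n)\mu_n(C),\qquad
\xi(\widetilde C^\top)\le(1+\eta_n)\mu_n(C^\top),\qquad
\kappa(\widetilde C)\ge\kappa(C)-\eta_n .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, \(\gamma_n\coloneqq\mathbb P(W_n\le n^{-1/2})=1-O(n^{-1/2})\).
There are \(w,w'\in(0,n^{-1/2}]\) with \(\xi^w(C)\le\mu_n(C)/\gamma_n\) and \(\xi^{w'}(C^\top)\le\mu_n(C^\top)/\gamma_n\).
Let \(\bar f(u,v)\) be the average of \(f_C\) over \([u-w,u]\times[v-w',v]\).
Then \(\bar f\) satisfies~\eqref{eq:rect}, vanishes outside \((0,1+w)\times(0,1+w')\), and is within \(w+w'\) of \(f_C\).
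Jensen's inequality gives \(6\|\partial_1\bar f\|_2^2\le\xi^w(C)\) and \(6\|\partial_2\bar f\|_2^2\le\xi^{w'}(C^\top)\).
Put
\[
\widetilde C(u,v)\coloneqq uv+\frac{\bar f\bigl((1+w)u,(1+w')v\bigr)}{(1+w)(1+w')} .
\]
This rescaling preserves~\eqref{eq:rect}, so \(\widetilde C\) is a copula.
It does not increase the \(L^2\)-norm of either partial derivative, and it multiplies the supremum norm by \(1-O(n^{-1/2})\).
\end{proof}

Under a H\"older-type condition, a normal limit for \(\xi_n\) near independence was proved in \cite{auddy}.
Since we take an infimum over all copulas, we need it without that condition.
We use the martingale method for stabilizing functionals, compare \cite{penrose}.

\begin{lemma}[Fluctuations]\label{lem:clt}
Uniformly in \(C\), we have \(\operatorname{Var}(\xi_n)=O(1/n)\).
Suppose that the sample of size \(n\) is drawn from \(C_n\), where \(\mu_n(C_n)\to0\).
Then \(\sqrt n(\xi_n-\mu_n(C_n))\xrightarrow{d}N(0,\sigma^2)\).
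If also \(\mu_n(C_n^\top)\to0\), then
\[
\sqrt n\,\bigl(\xi_n-\mu_n(C_n),\ \xi_n^\top-\mu_n(C_n^\top)\bigr)\xrightarrow{d}N(0,\sigma^2I_2).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: inserting a point.}
Let \(\mathcal X\) be a sample of size \(n-1\), and let \(Z=(U,V)\) be a further independent observation.
Denote by \(n\Gamma(Z,\mathcal X)\) the increase of the sum of absolute rank differences when \(Z\) is added to \(\mathcal X\).
Let \(V_-\) and \(V_+\) be the second coordinates of the two neighbors of \(Z\) in the order of the first coordinates.
Let \(r_-,r,r_+\) be the ranks of \(V_-,V,V_+\) in the enlarged sample, and let \(H(v)\) count the adjacent pairs in \(\mathcal X\) whose second coordinates enclose \(v\).
Then
\[
n\Gamma(Z,\mathcal X)=H(V)+|r-r_-|+|r-r_+|-|r_+-r_-|,
\]
where terms that involve a missing neighbor are omitted.
In particular, \(0\le\Gamma\le3\), and the Efron--Stein inequality gives the variance bound.

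From now on, let \(\mu_n(C_n)\to0\).
The mean of \(H(v)/(n-1)\) is the left-hand side of~\eqref{eq:straddle}.
Its variance is \(O(1/n)\), since changing one observation changes \(H(v)\) by at most \(2\).
As \(q_n\to0\) in \(L^1(0,1)\), and \(V\) is uniform and independent of \(\mathcal X\), we get \(H(V)/n=2V(1-V)+o_P(1)\).
The Glivenko--Cantelli theorem for the uniform second coordinates now gives
\begin{equation}\label{eq:insert}
\Gamma(Z,\mathcal X)=2V(1-V)+|V-V_-|+|V-V_+|-|V_+-V_-|+o_P(1).
\end{equation}

\emph{Step 2: the local structure of \(C_n\).}
Write \(f_n=f_{C_n}\) and \(g_n(s)\coloneqq n\|f_n(\cdot+s/n,\cdot)-f_n\|_2\).
The functions \(g_n\) are even and \(1\)-Lipschitz, and \(\mu_n(C_n)=6\,\E[g_n(nW_n)^2/(nW_n)^2]\).
The density of \(nW_n\) converges locally uniformly on \((0,\infty)\) to the positive function \(s^2e^{-s}/2\).
Hence \(g_n(s)\to0\) for every \(s\).
Telescoping in steps of length \(1/n\) gives \(\|f_n\|_2\le g_n(1)\), so \(C_n\to\Pi\) uniformly.

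Let \(U\) be uniform and \(s<s'\).
Unless \(U\) is within \(O(1/n)\) of \(0\) or \(1\), the mass that \(nC_n\) assigns to \((U+s/n,U+s'/n]\times[0,v]\) equals
\begin{equation}\label{eq:local}
(s'-s)v+n\bigl(f_n(U+s'/n,v)-f_n(U+s/n,v)\bigr).
\end{equation}
The norm of the second term in \(L^2(\mathrm dv)\) tends to zero in probability.
The expression~\eqref{eq:local} is nondecreasing in \(v\), with values \(0\) and \(s'-s\) at the endpoints.
It therefore converges to \((s'-s)v\) uniformly in \(v\), in probability.
If \(\mu_n(C_n^\top)\to0\), the same holds for horizontal strips.

\emph{Step 3: conditional variances.}
Fix \(c,c'\in\R\), with \(c'=0\) unless \(\mu_n(C_n^\top)\to0\).
Let \(T_n\coloneqq(cA_n+c'A_n^\top)/n\) and \(\Delta\coloneqq c\Gamma+c'\Gamma^\top\), where \(\top\) indicates interchanged coordinates.
Let \(\mathcal X_j\) consist of the first \(j\) observations, and put \(\delta_j\coloneqq\E[T_n\mid\mathcal X_j]-\E[T_n\mid\mathcal X_{j-1}]\).
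In this difference, \(T_n\) may be replaced by the cost \(\Delta\) of inserting the \(j\)th observation into the others, because the remainder does not depend on that observation.
The martingale differences \(\delta_j\) are thus uniformly bounded.
Take observations \(Z^1,\dots,Z^4\) and samples \(\mathcal Y^1,\dots,\mathcal Y^4\) of size \(n-j\) from \(C_n\), independent of each other and of \(\mathcal X_{j-1}\).
Set
\[
\Delta_{kl}\coloneqq\Delta(Z^k,\mathcal X_{j-1}\cup\mathcal Y^l),\qquad
G\coloneqq\Delta_{11}(\Delta_{12}-\Delta_{22}),\qquad
G'\coloneqq\Delta_{33}(\Delta_{34}-\Delta_{44}).
\]
The conditional variance \(s_{n,j}\coloneqq\E[\delta_j^2\mid\mathcal X_{j-1}]\) equals \(\E[G\mid\mathcal X_{j-1}]\).
Hence \(\E s_{n,j}=\E G\) and \(\E s_{n,j}^2=\E[GG']\).

Let \(j/n\to\theta\in(0,1)\), fix \(R>0\), and condition on \(Z^1,\dots,Z^4\).
Consider the vertical strips of half-width \(R/n\) centered at these four points and, if \(c'\ne0\), the horizontal ones.
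Stretch each strip by the factor \(n\) in its short direction.
By Step~2, the measure \(nC_n\) on each stretched strip converges weakly to Lebesgue measure on \([-R,R]\times[0,1]\), in probability.
Parallel strips are disjoint with probability tending to one.
The intersection of a vertical and a horizontal strip has mass \(o_P(1/n)\), by the uniform convergence in~\eqref{eq:local}.
By the Poisson limit theorem, the restrictions of the five samples to the strips therefore converge jointly to independent homogeneous Poisson processes.
Their intensity is \(\theta\) for \(\mathcal X_{j-1}\) and \(1-\theta\) for each \(\mathcal Y^l\).
This conditional limit does not depend on the points \(Z^k\), which themselves converge in law to independent uniform points of \([0,1]^2\).

The neighbors in~\eqref{eq:insert} lie in the strips, except on an event whose limiting probability vanishes as \(R\to\infty\).
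Their coordinates along the strips are almost surely continuous functionals of the limiting processes.
Moreover, \(G\) and \(G'\) involve different points \(Z^k\) and hence different strips.
By~\eqref{eq:insert}, the pair \((G,G')\) thus converges in law to two independent copies of a bounded random variable, whose mean \(s(\theta)\) depends only on \(\theta\), \(c\), and \(c'\).
Consequently \(s_{n,j}\to s(\theta)\) in \(L^2\), and dominated convergence gives
\[
\frac1n\sum_{j=1}^ns_{n,j}=\int_0^1s_{n,\lceil\theta n\rceil}\de\theta\to\int_0^1s(\theta)\de\theta\qquad\text{in }L^1 .
\]

The martingale differences are bounded and their averaged conditional variances converge in probability to a constant.
By the martingale central limit theorem \cite[Sec.~3.2]{hall}, \(n^{-1/2}(T_n-\E T_n)\) converges to the centered normal law with variance \(\int_0^1s(\theta)\de\theta\).
This limit is the same for all admissible sequences \((C_n)\), and for \(C_n=\Pi\) it is identified by~\eqref{eq:null}.
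The Cram\'er--Wold device and Lemma~\ref{lem:mean} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let \((C_n)\) be any sequence of copulas.
After passing to a subsequence, we may assume that
\[
\sqrt n\,\mu_n(C_n)\to a\in[0,\infty],\qquad\sqrt n\,\mu_n(C_n^\top)\to a'\in[0,\infty].
\]
The powers of the directed test, the maximum test, and the sum test then converge to
\begin{equation}\label{eq:limits}
\Phi\Bigl(\frac a\sigma-c_\alpha\Bigr),\qquad
1-\Phi\Bigl(c'_\alpha-\frac a\sigma\Bigr)\Phi\Bigl(c'_\alpha-\frac{a'}\sigma\Bigr),\qquad
\Phi\Bigl(\frac{a+a'}{\sqrt2\,\sigma}-c_\alpha\Bigr).
\end{equation}
When the parameters in a formula are finite, this is Lemma~\ref{lem:clt}.
Otherwise the power tends to one, by Lemma~\ref{lem:mean}, the variance bound, and Chebyshev's inequality.

We first bound the power from below.
If \(\kappa(C_n)\ge t\,n^{-1/6}\), then Lemma~\ref{lem:one}, applied to the copulas \(\widetilde C_n\) of Lemma~\ref{lem:transfer}, gives \(a\ge t^3/2\).
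If \(C_n\in\CC_{\CI}\) and \(\kappa(C_n)\ge t\,n^{-1/4}\), then Lemmas~\ref{lem:one} and~\ref{lem:mean} give \(a\ge t^2/2\).

Suppose that \(\kappa(C_n)\ge\varepsilon_n\) and that \(a\) and \(a'\) are finite.
For \(\eta>0\) and large \(n\), the two values of \(\xi\) for \(\widetilde C_n\) are at most \((a+\eta)/\sqrt n\) and \((a'+\eta)/\sqrt n\), while \(\kappa(\widetilde C_n)\ge(1-o(1))\varepsilon_n\).
For these bounds, the parameter \(\lambda\) of Theorem~\ref{thm:main} is of order \(n\).
Hence
\[
\frac{t^2\log n}{\sqrt n}\le(1+o(1))\,\frac{\sqrt{(a+\eta)(a'+\eta)}}{3\pi}\cdot\frac{\log n}{\sqrt n}.
\]
Letting \(n\to\infty\) and then \(\eta\downarrow0\), we obtain
\begin{equation}\label{eq:product}
\frac{a+a'}2\ge\sqrt{aa'}\ge3\pi t^2 .
\end{equation}
For exchangeable copulas, \(a=a'\).
For the maximum test, log-concavity of \(\Phi\) bounds the product in~\eqref{eq:limits} by \(\Phi(c'_\alpha-(a+a')/(2\sigma))^2\).
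This proves all lower bounds in (i) and (ii).
They also hold for \(|\beta|\), since \(|\beta|\le\kappa\).

For the upper bounds, we use \(\mu_n\le\xi\) and three sequences for which \(\beta\) equals the required distance.
The tent copulas \(L_b\) with \(b=t\,n^{-1/6}\) have \(a\le t^3/2\).
The copulas \(P_b\) with \(b=t\,n^{-1/4}\) have \(a\le t^2/2\).
The exchangeable minimizers of Theorem~\ref{thm:ex} with \(b=\varepsilon_n\) satisfy \(\sqrt n\,m(\varepsilon_n)\to3\pi t^2\) by~\eqref{eq:ex}, so that \(a=a'=3\pi t^2\) by~\eqref{eq:product}.
Inserting these values in~\eqref{eq:limits} proves (i) and (ii).

Along the last sequence, \(\sqrt n(\xi_n,\xi_n^\top)\) converges in law to \(N((3\pi t^2,3\pi t^2),\sigma^2I_2)\).
By the Neyman--Pearson lemma, the half-plane that defines the sum test is most powerful at level \(\alpha\) for testing \(N(0,\sigma^2I_2)\) against this law.
This proves (iii).
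\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Near independence, the smallest value of \(\xi\) compatible with a given \(\beta\) has order \(|\beta|^3\) for general copulas, \(\beta^2/\log(1/|\beta|)\) for exchangeable copulas, and \(\beta^2\) for conditionally increasing copulas.
The three sharp constants determine the asymptotic worst-case power of Chatterjee's test on these classes.
Since the leading term in~\eqref{eq:main} involves the geometric mean of the two directed coefficients, a symmetrized test achieves the exchangeable rate against all alternatives.

We have not identified the bounded terms in~\eqref{eq:main} and~\eqref{eq:ex}.
The value \(m(b)\) and the corresponding minimizer also remain unknown for fixed \(b\in(0,1)\).
On the statistical side, it would be useful to know the worst-case power of the modified statistics in \cite{lin,azadkia}.
They smooth on a scale larger than \(1/n\), so the loss in Lemma~\ref{lem:transfer} need no longer be negligible.

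\begin{thebibliography}{99}

\bibitem{ansari}
J.~Ansari and M.~Rockel.
The exact region and an inequality between Chatterjee's and Spearman's rank correlations.
\emph{J. Multivariate Anal.}, 214:105630, 2026.

\bibitem{auddy}
A.~Auddy, N.~Deb, and S.~Nandy.
Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient.
\emph{Bernoulli}, 30(2):1640--1668, 2024.

\bibitem{azadkia}
M.~Azadkia and H.~Dette.
Kernel estimation of Chatterjee's dependence coefficient.
Preprint, arXiv:2602.14206, 2026.

\bibitem{brezis}
H.~Brezis and T.~Gallouet.
Nonlinear Schr\"odinger evolution equations.
\emph{Nonlinear Anal.}, 4(4):677--681, 1980.

\bibitem{buecher}
A.~B\"ucher and H.~Dette.
On the lack of weak continuity of Chatterjee's correlation coefficient.
Preprint, arXiv:2410.11418, 2024.

\bibitem{chatterjee}
S.~Chatterjee.
A new coefficient of correlation.
\emph{J. Am. Statist. Assoc.}, 116(536):2009--2022, 2021.

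\bibitem{conti}
S.~Conti, D.~Faraco, F.~Maggi, and S.~M\"uller.
Rank-one convex functions on \(2\times2\) symmetric matrices and laminates on rank-three lines.
\emph{Calc. Var. Partial Differential Equations}, 24(4):479--493, 2005.

\bibitem{dss}
H.~Dette, K.~F. Siburg, and P.~A. Stoimenov.
A copula-based non-parametric measure of regression dependence.
\emph{Scand. J. Stat.}, 40(1):21--41, 2013.

\bibitem{hall}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}.
Academic Press, New York, 1980.

\bibitem{imm}
S.~Ibrahim, M.~Majdoub, and N.~Masmoudi.
Double logarithmic inequality with a sharp constant.
\emph{Proc. Amer. Math. Soc.}, 135(1):87--97, 2007.

\bibitem{kurka}
O.~Kurka and D.~Pokorn\'y.
Notes on the trace problem for separately convex functions.
\emph{ESAIM Control Optim. Calc. Var.}, 23(4):1617--1648, 2017.

\bibitem{lin}
Z.~Lin and F.~Han.
On boosting the power of Chatterjee's rank correlation.
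\emph{Biometrika}, 110(2):283--299, 2023.

\bibitem{moser}
J.~Moser.
A sharp form of an inequality by N.~Trudinger.
\emph{Indiana Univ. Math. J.}, 20:1077--1092, 1971.

\bibitem{nelsen}
R.~B. Nelsen.
\emph{An Introduction to Copulas}. 2nd ed.
Springer, New York, 2006.

\bibitem{olr}
J.~I. Orenday Lares and M.~Rockel.
The exact region between Chatterjee's \(\xi\) and Blomqvist's \(\beta\).
Preprint, arXiv:2606.30033, 2026.

\bibitem{penrose}
M.~D. Penrose and J.~E. Yukich.
Central limit theorems for some graphs in computational geometry.
\emph{Ann. Appl. Probab.}, 11(4):1005--1041, 2001.

\bibitem{rockel-approx}
M.~Rockel.
Measures of association for approximating copulas.
Preprint, arXiv:2505.08045, version of May 2026.

\bibitem{rockel-footrule}
M.~Rockel.
On the exact region between Chatterjee's rank correlation and Spearman's footrule.
\emph{J. Comput. Appl. Math.}, 485:117466, 2026.

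\bibitem{schweizer}
B.~Schweizer and E.~F. Wolff.
On nonparametric measures of dependence for random variables.
\emph{Ann. Statist.}, 9(4):879--885, 1981.

\bibitem{shi}
H.~Shi, M.~Drton, and F.~Han.
On the power of Chatterjee's rank correlation.
\emph{Biometrika}, 109(2):317--333, 2022.

\bibitem{siburg}
K.~F. Siburg.
Dependence measures as spectral risk measures.
Preprint, arXiv:2611.20028, 2026.

\bibitem{siburg-stoimenov}
K.~F. Siburg and P.~A. Stoimenov.
A measure of mutual complete dependence.
\emph{Metrika}, 71(2):239--251, 2010.

\bibitem{zhang}
Q.~Zhang.
On the asymptotic null distribution of the symmetrized Chatterjee's correlation coefficient.
\emph{Statist. Probab. Lett.}, 194:109759, 2023. arXiv:2205.01769.

\end{thebibliography}

\end{document}
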